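# Monotonicity up to a cost function in equilibrium problems: the curls of monotone operators on $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** The first-order condition of a generalized equilibrium problem with operator $F$ and cost $\Psi$ is a variational inequality for $F+\nabla\Psi$. On open convex subsets of $\mathbb R^n$, $n\ge2$, we determine the operators $F$ for which some cost makes this sum agree almost everywhere with a monotone map. This amounts to describing the curls of monotone maps. A closed, locally integrable field $W$ of skew matrices is such a curl if and only if $D^2g+iW$ is positive semidefinite for some convex function $g$. This is the control inequality that defines DC functions, with $iW$ in place of a Hessian. The least bound of the monotone map, the least Lipschitz constant of $g$ and an explicit energy of $W$ agree up to factors depending only on $n$. In the plane the result is exact: $\omega$ equals $\frac12(\partial_1T_2-\partial_2T_1)$ for a monotone map $T$ with values in a convex body $C$ if and only if $\int\omega^2\le|C|$. The Jacobian can be prescribed as well, which extends the existence part of Brenier's theorem, for uniform convex targets in the plane, to maps with a given curl. For $n\ge3$, local boundedness of a closed field is sufficient, but local integrability to every finite power is not. For $C^1$ operators on a convex body the cost can be taken DC; in general it cannot.

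**Keywords** Equilibrium problems · Monotone operators · DC functions · Duality · Curl · Monge–Ampère equation

**Mathematics Subject Classification** 47H05 · 49J40 · 49N15 · 26B25 · 35J96

## 1 Introduction

Our starting point is the generalized equilibrium problem

$$(GEP)\quad\begin{cases}\text{Find }x\in K\text{ such that}\\ \langle F(x),y-x\rangle+\Psi(y)\ge\Psi(x)\ \text{ for all }y\in K,\end{cases}$$

where $K\subset\mathbb R^n$ is closed and convex, $F$ is an operator and $\Psi$ is a cost function, which need not be convex. Dinh, Strodiot and Nguyen [7] developed duality and optimality conditions for this problem, with a general bifunction, when $\Psi$ is a difference of convex functions (a DC function). Oligopoly models with concave costs [13] are a typical application.

If $\Psi$ is differentiable, every local solution of $(GEP)$ solves the variational inequality on $K$ for the operator $F+\nabla\Psi$ (compare [7, Theorem 4.2]). Much of the theory of variational inequalities requires this operator to be monotone, so we ask for which $F$ some cost achieves this. The cost can add any gradient to $F$. The only thing it cannot change is the curl

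$$\operatorname{Curl}F:=\tfrac12(DF-DF^{\top}).$$

We are thus led to the prescribed curl problem on an open convex set $\Omega\subset\mathbb R^n$:

$$(PC)\quad\begin{cases}\text{Given a field }W\text{ of skew matrices, find a monotone map}\\ T:\Omega\to\mathbb R^n\text{ such that }\operatorname{Curl}T=W.\end{cases}$$

Problem $(PC)$ asks in which ways a monotone operator can fail to be a gradient. The solutions for $W=0$ are the selections of subdifferentials of convex functions. Asplund [2] split a monotone operator into a subdifferential and an acyclic remainder, which carries the whole curl. Borwein and Wiersma [3] gave an explicit nonlinear acyclic operator. These remainders are still poorly understood; see Combettes [6] and the recent example of Shugart [17].

The area formula for monotone maps (see Alberti and Ambrosio [1]) leads to a necessary condition for $(PC)$, namely local square integrability of $W$. In the other direction, if $W$ is the curl of a Lipschitz map, it is enough to add a multiple of the identity. This argument fails already for bounded $W$, which need not be the curl of any Lipschitz map (McMullen [12]). Bourgain and Brezis [4] showed that in the plane every $L^2$ function is the curl of a bounded field, but monotonicity is not considered there. We know of no earlier necessary and sufficient condition for $(PC)$ in any dimension $n\ge2$.

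The purpose of this paper is to give one in all these dimensions. Recall that a continuous function $\Psi$ is DC exactly when it has a convex control function $g$, that is, $D^2g\pm D^2\Psi\succeq0$ (see [18]). We prove that, for a closed locally integrable field $W$, problem $(PC)$ is solvable if and only if

$$D^2g\pm iW\succeq0\quad\text{for some convex function }g\text{ on }\Omega .$$

This condition only bounds $W$. It says nothing about the symmetric part of the derivative of a primitive of $W$, which is the part that decides monotonicity.

In Sect. 3 we derive a Farkas lemma for $(PC)$ and the three estimates needed to apply it. In Sect. 4 we prove the characterization, first for bounded maps with constants independent of $\Omega$ (Theorem 4.1), and then in general (Theorem 4.2). Sect. 5 treats the plane. There we obtain exact constants, prescribe the curl and the Jacobian together (Theorem 5.1), and construct acyclic operators with any nonzero square integrable curl. In Sect. 6 we return to $(GEP)$. The existence proofs are not constructive, and we do not claim that the constants are optimal for $n\ge3$.

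Several ideas come from other areas. Following a separation argument by a Monge–Ampère equation built from the separating object is a method of complex geometry. It rests on a lemma of Lamari and was developed by Chiose, Xiao and Popovici; see [14]. There the right-hand side of the equation is known in advance, whereas ours contains the unknown Hessian. Proposition 3.3 uses a weighted Bochner–Reilly identity, for which see [10]. Proposition 5.1 extends to nonsymmetric fields the planar case of an inequality of Serre [16]. The gluing in Lemma 4.1 is modelled on Hartman's argument for DC functions [9].

## 2 Preliminaries

Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n$ is nonempty, open and convex. The open unit ball is $\mathbb B$, the Lebesgue measure of a set $C$ is $|C|$, and $\beta:=|\mathbb B|$. A convex body is a compact convex set with nonempty interior. The support function of $C$ is $\sigma_C$.

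A subscript $\delta$ on a function or a measure denotes convolution with a nonnegative radial smooth mollifier supported in $\delta\mathbb B$. For a function on $\Omega$, the convolution is defined on the open convex set $\Omega_\delta:=\{x\mid x+\delta\overline{\mathbb B}\subset\Omega\}$.

For real matrices we put $M:N=\operatorname{tr}(M^\top N)$ and $|M|^2=M:M$. The symmetric and skew parts of $M$ are $\operatorname{sym}M$ and $\operatorname{skew}M$. We call $M$ *accretive* if $\operatorname{sym}M\succeq0$. In that case $M+tI$ is invertible for all $t>0$, so $\det M\ge0$. The same holds for every principal submatrix of $M$.

If $m_2(M)$ denotes the sum of the principal $2\times2$ minors of $M$, then

$$m_2(M)=m_2(\operatorname{sym}M)+\tfrac12|\operatorname{skew}M|^2,\qquad \operatorname{tr}(M^2)=|\operatorname{sym}M|^2-|\operatorname{skew}M|^2. \tag{1}$$

For a positive definite symmetric matrix $H$ we write

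$$M_H:=H^{-1/2}MH^{-1/2}.$$

If $Z$ and $Y$ are Hermitian and $Z\succeq0$, then

$$|\operatorname{tr}(ZY)|=|\operatorname{tr}(H^{1/2}ZH^{1/2}\,Y_H)|\le\operatorname{tr}(ZH)\,\|Y_H\|_{\rm op}. \tag{2}$$

Derivatives are taken in the sense of distributions, with $(DF)_{jk}=\partial_kF_j$ and $(\operatorname{div}A)_j=\sum_k\partial_kA_{jk}$. A field $W$ of skew matrices is *closed* if

$$\partial_jW_{kl}+\partial_kW_{lj}+\partial_lW_{jk}=0\quad\text{for all }j,k,l.$$

Every curl is closed, and for $n=2$ every skew field is closed. By the Poincaré lemma, a smooth closed field on $\Omega$ is the curl of a smooth map. Likewise, a map $F\in L^1_{\rm loc}$ with zero curl is the gradient of a function in $W^{1,1}_{\rm loc}$, and this function is locally Lipschitz if $F\in L^\infty_{\rm loc}$.

A *monotone map* on $\Omega$ is a single-valued map $T:\Omega\to\mathbb R^n$ with $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in\Omega$. Set-valued monotone operators are covered by taking selections, since they are single-valued almost everywhere. We shall use the following known results.

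**Lemma 2.1** [1]

(i) *A monotone map $T$ on $\Omega$ is locally bounded and locally of bounded variation, and $\operatorname{sym}DT\succeq0$. It is differentiable almost everywhere, and its pointwise derivative $T'$ is the density of the absolutely continuous part of $DT$.*

(ii) *If $T\in L^\infty_{\rm loc}(\Omega;\mathbb R^n)$ and $\operatorname{sym}DT\succeq0$, then $T$ agrees almost everywhere with a monotone map. If $T$ takes its values in a closed convex set, that map can be chosen with values in the same set.*

**Lemma 2.2** [8] *Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space, and let $Y$ be a convex set. Let $L:X\times Y\to\mathbb R$ be affine and continuous in the first variable and convex in the second. If $\max_{x\in X}L(x,y)\ge0$ for each $y\in Y$, then some $x\in X$ satisfies $L(x,y)\ge0$ for all $y\in Y$.*

**Lemma 2.3** [5, 11]

(i) *For each compactly supported probability measure $\nu$ on $\mathbb R^n$ there is a convex function $u$ on $\mathbb B$, unique up to a constant, whose gradient carries the normalized Lebesgue measure of $\mathbb B$ to $\nu$.*

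(ii) *Let $g:\mathbb R^n\to\mathbb R$ be convex, and let $G$ be the density of the absolutely continuous part of $D^2g$. Then the absolutely continuous part of the Monge–Ampère measure $Z\mapsto|\partial g(Z)|$ has density $\det G$.*

## 3 Duality for the prescribed curl problem

This section provides a dual form of $(PC)$ and the tools for checking it. Let $\mathcal A(\Omega)$ be the convex cone of fields $A\in C_c^\infty(\Omega;\mathbb R^{n\times n})$ that are accretive at every point.

**Proposition 3.1** (Farkas lemma for $(PC)$) *Let $W\in L^1_{\rm loc}(\Omega)$ be a skew field and let $C$ be a nonempty compact convex set. The following statements are equivalent:*

(i) *There is a monotone map $T:\Omega\to C$ with $\operatorname{Curl}T=W$.*

(ii) *For every $A\in\mathcal A(\Omega)$,*
$$\int W:A\,dx\le\int\sigma_C(-\operatorname{div}A)\,dx .$$

*Proof* The set $X:=L^\infty(\Omega;C)$ is convex and weak\*-compact. For $T\in X$ and $A\in\mathcal A(\Omega)$ put

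$$L(T,A):=-\int\langle T,\operatorname{div}A\rangle\,dx-\int W:A\,dx. \tag{3}$$

This is the distribution $DT-W$ applied to $A$. The cone $\mathcal A(\Omega)$ is the sum of the space of skew test fields and the cone of positive semidefinite symmetric ones. Hence $L(T,\cdot)\ge0$ if and only if $\operatorname{Curl}T=W$ and $\operatorname{sym}DT\succeq0$. Moreover,

$$\max_{T\in X}L(T,A)=\int\sigma_C(-\operatorname{div}A)\,dx-\int W:A\,dx.$$

The result follows from Lemmas 2.1 and 2.2. □

We shall check (ii) in a Hessian metric adapted to the multiplier $A$. Let $\mathcal H$ be the set of functions $h\in C^\infty(\mathbb R^n)$ such that $D^2h\succeq\varepsilon I$ for some $\varepsilon>0$. For $h\in\mathcal H$ the map $\nabla h$ is a diffeomorphism of $\mathbb R^n$. We write

$$H:=D^2h,\qquad N_h:=\{x\mid|\nabla h(x)|<1\}.$$

The set $N_h$ is bounded, and $\int_{N_h}\det H\,dx=\beta$.

For a continuous, compactly supported field $S$ of positive semidefinite symmetric matrices, put

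$$\Lambda(S):=\sup\Big\{\int S:D^2g\,dx\ \Big|\ g\in C^\infty(\mathbb R^n)\text{ convex},\ |\nabla g|\le1\Big\}.$$

The functional $\Lambda$ is monotone and sublinear. It is finite because $\Lambda(\chi I)\le\int|\nabla\chi|\,dx$ for $0\le\chi\in C_c^\infty(\mathbb R^n)$.

**Proposition 3.2** (Monge–Ampère majorant) *Let $U$ be a nonempty open convex set. Let $S$ be a field of positive semidefinite symmetric matrices and $a$ a nonnegative function, both continuous with compact support in $U$. If $M>\Lambda(S)+\int a\,dx$, then there is $h\in\mathcal H$ such that $N_h$ contains the supports of $S$ and $a$, $\overline{N_h}\subset U$, and*

$$S:H+a\le\frac M\beta\det H\quad\text{on }\mathbb R^n. \tag{4}$$

*Proof* Let $K\subset U$ be a nonempty compact convex set containing both supports. Choose $0\le\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $K$. Put $S_1:=S+\tau\chi I$ and $a_1:=a+\tau\chi$, where $\tau>0$ is so small that

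$$M_1:=\Lambda(S_1)+\int a_1\,dx<M .$$

*Step 1: a weak solution.* Let $Q$ be a closed ball containing the support of $\chi$. Let $\mathcal P$ be the set of probability measures on $Q$. With the weak topology it is convex, compact and metrizable.

For $\nu\in\mathcal P$ let $u_\nu$ be given by Lemma 2.3(i), with $u_\nu(0)=0$. Since $\nabla u_\nu\in Q$ almost everywhere, these functions are uniformly Lipschitz and extend to $\overline{\mathbb B}$. Define the convex $1$-Lipschitz function

$$g_\nu(x):=\max_{p\in\overline{\mathbb B}}\{\langle p,x\rangle-u_\nu(p)\},\qquad x\in\mathbb R^n.$$

For $p\in\mathbb B$ we have $p\in\partial g_\nu(x)$ if and only if $x\in\partial u_\nu(p)$. Therefore

$$|\partial g_\nu(Z)|=\beta\,\nu(Z)\quad\text{for every Borel set }Z. \tag{5}$$

The measure $S_1:D^2g_\nu+a_1\,dx$ is nonnegative and supported in $Q$. Its mass $\mu(\nu)$ is at least $\int a_1\,dx>0$. By mollifying $g_\nu$ we see that $\mu(\nu)\le M_1$. Define $\Gamma:\mathcal P\to\mathcal P$ by

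$$\Gamma(\nu):=\frac{S_1:D^2g_\nu+a_1\,dx}{\mu(\nu)} .$$

This map is continuous. Indeed, let $\nu_k\to\nu$. If a subsequence of $(u_{\nu_k})$ converges uniformly, its gradients converge almost everywhere, so the limit is $u_\nu$ by uniqueness. By the Arzelà–Ascoli theorem $u_{\nu_k}\to u_\nu$ uniformly, and hence $g_{\nu_k}\to g_\nu$ uniformly. The positive semidefinite measures $D^2g_{\nu_k}$ then converge to $D^2g_\nu$ as distributions, and therefore against all continuous compactly supported fields. Thus $\Gamma(\nu_k)\to\Gamma(\nu)$.

By the Schauder–Tychonoff theorem, $\Gamma$ has a fixed point $\nu$. Put $g:=g_\nu$ and let $G$ be the density of the absolutely continuous part of $D^2g$. Taking absolutely continuous parts in $\nu=\Gamma(\nu)$, and using (5) and Lemma 2.3(ii), we obtain

$$S_1:G+a_1\le\frac{M_1}\beta\det G\quad\text{almost everywhere.} \tag{6}$$

*Step 2: smoothing.* For $x\in K$ and positive definite $P$ put

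$$\theta_x(P):=\frac{S(x):P+a(x)}{\det P}.$$

We claim that $\theta_x$ is convex and nonincreasing in the semidefinite order. This is true of $1/\det P$. For a unit vector $\xi$ we have

$$\frac{\langle P\xi,\xi\rangle}{\det P}=\frac1{\det P^\xi},$$

where the Schur complement $P^\xi$ is the quadratic form $y\mapsto\min_t\langle P(y+t\xi),y+t\xi\rangle$ on $\xi^\perp$. As $P^\xi$ is concave and nondecreasing in $P$, this quotient is convex and nonincreasing too. The spectral decomposition of $S(x)$ proves the claim.

By uniform continuity there is $\delta>0$ such that

$$S_1(y)\succeq S(x),\qquad a_1(y)\ge\max\{a(x),\tau\}\qquad\text{whenever }x\in K,\ |y-x|<\delta.$$

Fix $x\in K$. By (6), for almost all such $y$ the matrix $G(y)$ is positive definite and $\theta_x(G(y))\le M_1/\beta$. Since $D^2g_\delta\succeq G_\delta$, Jensen's inequality gives $\theta_x(D^2g_\delta(x))\le M_1/\beta$.

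Choose $t\in(0,1)$ with $t^{-n}M_1\le M$, and put $h_0:=tg_\delta+\varepsilon|x|^2/2$. For small $\varepsilon>0$ we have $h_0\in\mathcal H$ and $|\nabla h_0|<1$ on $K$. Since $\theta_x(tP)\le t^{-n}\theta_x(P)$, the function $h_0$ satisfies (4) on $K$. Outside $K$ the left-hand side of (4) vanishes.

*Step 3: localization.* Choose $r>0$ with $K+4r\overline{\mathbb B}\subset U$, and let $d$ be the distance function of $K+r\overline{\mathbb B}$. The function $q:=4d_{r/2}$ is smooth and convex, vanishes near $K$, and satisfies $q\ge4d$. Hence $h:=h_0+q$ belongs to $\mathcal H$, satisfies (4), and has $K\subset N_h$.

Let $x\notin U$ and let $y$ be its nearest point in $K$. Then $q(x)\ge4(|x-y|-r)\ge3|x-y|$, and so

$$\langle\nabla h(x),x-y\rangle\ge\langle\nabla h_0(y),x-y\rangle+q(x)-q(y)\ge2|x-y|.$$

Thus $|\nabla h(x)|\ge2$, which proves $\overline{N_h}\subset U$. □

The next result shows that, in any Hessian metric, a suitable cost makes the symmetric part of the derivative comparable in mean square to the curl. It is essential that the constant does not depend on $h$.

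**Proposition 3.3** (Choice of the cost) *Let $h\in\mathcal H$, let $F$ be smooth near $\overline{N_h}$, and put $W:=\operatorname{Curl}F$. There is $\Psi\in C^\infty(\overline{N_h})$ such that $B:=F+\nabla\Psi$ satisfies*

$$\int_{N_h}\big(|B|^2+|(\operatorname{sym}DB)_H|^2\big)\det H\,dx\le2\int_{N_h}|W_H|^2\det H\,dx. \tag{7}$$

*Proof* We use $p=\nabla h(x)\in\overline{\mathbb B}$ as the variable, and regard $F$ and $H$ as functions of $p$. Put $w(p):=e^{-|p|^2/2}$. Consider the conormal problem

$$\operatorname{div}_p\big(w(F+H\nabla_p\psi)\big)=0\ \text{ in }\mathbb B,\qquad\langle F+H\nabla_p\psi,p\rangle=0\ \text{ on }\partial\mathbb B .$$

It is uniformly elliptic with smooth coefficients, and its data are compatible by the divergence theorem. So it has a solution $\psi\in C^\infty(\overline{\mathbb B})$.

Put $\Psi:=\psi\circ\nabla h$ and $V:=F+H\nabla_p\psi$. Then $V(p)=B(x)$, and $D_pV=(DB)H^{-1}$ is similar to $(DB)_H$. By (1),

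$$\operatorname{tr}\big((D_pV)^2\big)=|(\operatorname{sym}DB)_H|^2-|W_H|^2. \tag{8}$$

In the rest of the proof, derivatives are taken in $p$. The equation reads $\operatorname{div}V=\langle p,V\rangle$, and the derivative of $\langle p,V\rangle$ in the direction $V$ is $|V|^2+\langle p,(DV)V\rangle$. Hence

$$\begin{aligned}\operatorname{div}\big(w(DV)V\big)&=w\big[\operatorname{tr}((DV)^2)+\langle V,\nabla\operatorname{div}V\rangle-\langle p,(DV)V\rangle\big]\\&=w\big[\operatorname{tr}((DV)^2)+|V|^2\big].\end{aligned}$$

On $\partial\mathbb B$ the function $\langle p,V\rangle$ vanishes and $V$ is tangent. So the directional derivative above is zero there, that is, $\langle p,(DV)V\rangle=-|V|^2$. The divergence theorem now gives

$$\int_{\mathbb B}w\big[\operatorname{tr}((DV)^2)+|V|^2\big]\,dp=-\int_{\partial\mathbb B}w|V|^2\le0 .$$

Inequality (7) follows from (8), the bounds $\frac12\le w\le1$, and $dp=\det H\,dx$. □

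**Proposition 3.4** (Volume estimate) *Let $U$ be open and convex, and let $T:U\to\mathbb R^n$ be smooth and monotone with $|T|\le R$, where $R>0$. Then for every $h\in\mathcal H$,*

$$\int_{U\cap N_h}m_2\big((DT)_H\big)\det H\,dx\le2n^2R^2\beta .$$

*Proof* Let $t>0$. The map $\nabla h+tT$ is strictly monotone, hence injective, and it sends $U\cap N_h$ into $(1+tR)\mathbb B$. All principal minors of $(DT)_H$ are nonnegative, so

$$\det(H+tDT)=\det H\,\det\big(I+t(DT)_H\big)\ge t^2\,m_2\big((DT)_H\big)\det H .$$

The integral is therefore at most $t^{-2}(1+tR)^n\beta$. Take $t=2/(nR)$ and use $e^2/4<2$. □

## 4 Necessary and sufficient conditions for $(PC)$

We now compare the solvability of $(PC)$ with two conditions on the size of $W$. The first is pointwise and the second is integral.

**Definition 4.1** (*Control function*) Let $W\in L^1_{\rm loc}(\Omega)$ be a skew field. A convex function $g:\Omega\to\mathbb R$ *controls* $W$ if the Hermitian matrix of measures $D^2g+iW$ is positive semidefinite. In real terms, this means that

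$$2|\langle W\xi,\eta\rangle|\le\langle D^2g\,\xi,\xi\rangle+\langle D^2g\,\eta,\eta\rangle\quad\text{for all }\xi,\eta\in\mathbb R^n .$$

**Definition 4.2** (*Energy*) The *energy* $E(W,\Omega)\in[0,+\infty]$ is given by

$$E(W,\Omega)^2:=\sup_{h\in\mathcal H}\frac1{2\beta}\int_{\Omega\cap N_h}|W_H|^2\det H\,dx .$$

*Remark 4.1* For $n=2$ the integrand $\frac12|W_H|^2\det H$ equals $W_{12}^2$ and does not depend on $h$. For $n=3$ it equals $\langle Hw,w\rangle$, where $w=(W_{23},W_{31},W_{12})$.

With the convention $\inf\emptyset=+\infty$, we also put

$$\begin{aligned}m(W,\Omega)&:=\inf\{\sup\nolimits_\Omega|T|\ \mid\ T\text{ is monotone on }\Omega,\ \operatorname{Curl}T=W\},\\ c(W,\Omega)&:=\inf\{\operatorname{Lip}g\ \mid\ g\text{ controls }W\text{ on }\Omega\}.\end{aligned}$$

**Theorem 4.1** (Curls of bounded monotone maps) *The curl of every monotone map on $\Omega$ belongs to $L^2_{\rm loc}(\Omega)$. For every closed skew field $W\in L^1_{\rm loc}(\Omega)$, the numbers $m=m(W,\Omega)$, $c=c(W,\Omega)$ and $E=E(W,\Omega)$ satisfy*

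$$\frac E{\sqrt2\,n}\le m\le4E,\qquad\frac E{\sqrt2\,n}\le c\le E. \tag{9}$$

*In particular, $W$ is the curl of a bounded monotone map if and only if it has a Lipschitz control function, and this holds if and only if its energy is finite.*

*Proof* *The lower bounds.* Let $T$ be monotone with $|T|\le R$. Then $T_\delta$ is smooth and monotone on $\Omega_\delta$. By (1) and Proposition 3.4,

$$\frac1{2\beta}\int_{\Omega_\delta\cap N_h}|(\operatorname{Curl}T_\delta)_H|^2\det H\,dx\le2n^2R^2\quad\text{for all }h\in\mathcal H. \tag{10}$$

Taking $h=\varepsilon|x|^2/2$ with $\varepsilon$ small, we see that $\operatorname{Curl}T_\delta$ is locally bounded in $L^2$ as $\delta\to0$. Since every monotone map is locally bounded, the first assertion follows. If $\operatorname{Curl}T=W$, Fatou's lemma in (10) gives $E\le\sqrt2\,nR$.

Next let $g$ be an $R$-Lipschitz control function of $W$. Then $(D^2g_\delta)_H+i(W_\delta)_H\succeq0$. Adding the principal $2\times2$ minors of this Hermitian matrix, we find

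$$\tfrac12|(W_\delta)_H|^2\le m_2\big((D^2g_\delta)_H\big).$$

Proposition 3.4, applied to $\nabla g_\delta$, and Fatou's lemma again give $E\le\sqrt2\,nR$.

For the upper bounds we may assume $E<\infty$.

*The bound $m\le4E$.* Let $A\in\mathcal A(\Omega)$, and put $S:=\operatorname{sym}A$ and $\lambda:=-\operatorname{div}A$. By Proposition 3.1 with $C=4E\,\overline{\mathbb B}$, it suffices to prove that

$$\int W:A\,dx\le4E\int|\lambda|\,dx. \tag{11}$$

For smooth $g$ we have $\int S:D^2g\,dx=\int A:D^2g\,dx=\int\langle\lambda,\nabla g\rangle\,dx$. Hence $\Lambda(S)\le\int|\lambda|\,dx$.

Fix $M>2\int|\lambda|\,dx$, and let $\delta$ be so small that $\Omega_\delta$ contains the support of $A$. Choose a continuous function $a\ge|\lambda|$ with compact support in $\Omega_\delta$, positive on the support of $A$, and such that $\Lambda(S)+\int a\,dx<M$. Proposition 3.2 gives $h\in\mathcal H$ with

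$$\operatorname{supp}A\subset N_h,\qquad\overline{N_h}\subset\Omega_\delta,\qquad S:H+|\lambda|\le\frac M\beta\det H. \tag{12}$$

The class $\mathcal H$ is invariant under translations, so Jensen's inequality yields

$$\int_{N_h}|(W_\delta)_H|^2\det H\,dx\le2\beta E^2 .$$

The field $W_\delta$ is smooth and closed on $\Omega_\delta$, so it is the curl of a smooth map. By Proposition 3.3 there is a smooth map $B$ on $\overline{N_h}$ with $\operatorname{Curl}B=W_\delta$ and

$$\int_{N_h}b^2\det H\,dx\le4\beta E^2,\qquad\text{where }b:=\big(|B|^2+|(\operatorname{sym}DB)_H|^2\big)^{1/2}.$$

Write $W_\delta=DB-\operatorname{sym}DB$ and integrate by parts. Using (2), (12) and the Cauchy–Schwarz inequality, we get

$$\begin{aligned}\int W_\delta:A\,dx&=\int_{N_h}\big(\langle B,\lambda\rangle-S:\operatorname{sym}DB\big)\,dx\le\int_{N_h}(|\lambda|+S:H)\,b\,dx\\&\le\frac M\beta\int_{N_h}b\det H\,dx\le M\Big(\frac1\beta\int_{N_h}b^2\det H\,dx\Big)^{1/2}\le2ME .\end{aligned}$$

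Letting $\delta\to0$ and then $M\downarrow2\int|\lambda|\,dx$ proves (11).

*The bound $c\le E$.* Let $X$ be the set of maps $V\in L^\infty(\Omega;\mathbb R^n)$ with $|V|\le E$ and $\operatorname{Curl}V=0$. It is convex and weak\*-compact. Let $Y$ be the cone of positive semidefinite Hermitian fields $Z=S+i\Phi$ of class $C_c^\infty(\Omega)$, where $S$ and $\Phi$ are real. Then $S\succeq0$ and $\Phi$ is skew. Put

$$L(V,Z):=-\int\langle V,\operatorname{div}S\rangle\,dx+\int\Phi:W\,dx .$$

Fix $Z\in Y$ and $M>\Lambda(S)$. Take $h$ from Proposition 3.2 with $a=0$ and $U=\Omega$. The operator norm of a real skew matrix is at most $1/\sqrt2$ times its Frobenius norm. Since $\Phi:W=\operatorname{tr}(Z\,iW)$, inequalities (2) and (4) give

$$\int|\Phi:W|\,dx\le\int(S:H)\frac{|W_H|}{\sqrt2}\,dx\le\frac M\beta\int_{\Omega\cap N_h}\frac{|W_H|}{\sqrt2}\det H\,dx\le ME .$$

Thus $\int\Phi:W\,dx\ge-E\Lambda(S)$. On the other hand, $X$ contains $E\nabla g$ for every $g$ occurring in the definition of $\Lambda(S)$. Hence $\max_XL(\cdot,Z)\ge0$.

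By Lemma 2.2 some $V\in X$ satisfies $L(V,\cdot)\ge0$ on $Y$. Write $V=\nabla g$ with $\operatorname{Lip}g\le E$. Then $L(V,\cdot)\ge0$ means that $D^2g+iW\succeq0$. In particular $D^2g\succeq0$, so $g$ is convex and controls $W$. □

Monotone maps and convex functions may blow up at the boundary of $\Omega$ or at infinity. The next lemma lets us pass to this case for both of them at once.

**Lemma 4.1** (Gluing) *Let $W_1,W_2\in L^1_{\rm loc}(\Omega)$ be skew fields. Suppose that the system*

$$\operatorname{Curl}V=W_1,\qquad\operatorname{sym}DV+iW_2\succeq0 \tag{13}$$

*has a solution $V\in L^\infty_{\rm loc}(U;\mathbb R^n)$ on every open convex set $U$ with compact closure in $\Omega$. Then it has a solution in $L^\infty_{\rm loc}(\Omega;\mathbb R^n)$.*

*Proof* The system is local, and adding the gradient of a convex function preserves its solutions.

Suppose that $V$ and $V^*=V+\nabla v$ are solutions, and let $\vartheta:\mathbb R\to[0,1]$ be smooth and nondecreasing. Then $V+\vartheta(v)\nabla v$ is a solution too. Indeed, the derivative of $V_\delta+\vartheta(v_\delta)\nabla v_\delta$ is

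$$(1-\vartheta(v_\delta))DV_\delta+\vartheta(v_\delta)DV^*_\delta+\vartheta'(v_\delta)\nabla v_\delta\otimes\nabla v_\delta .$$

So this map solves (13) with mollified data, and we may let $\delta\to0$. We fix $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

Let $q:\Omega\to\mathbb R$ be convex, with compact sublevel sets and minimum $0$. Up to a constant, one can take $|x|^2+1/\operatorname{dist}(x,\partial\Omega)$, omitting the second term if $\Omega=\mathbb R^n$.

Let $k\ge1$, let $V_k$ be a solution on $\{q<k+2\}$, and let $\widetilde V$ be one on $\{q<k+3\}$. On the smaller set, $\widetilde V-V_k=\nabla u$ with $u$ locally Lipschitz. For large $t>0$ the function $v:=u+t(q-k-\frac12)$ satisfies $v\le0$ on $\{q\le k\}$ and $v\ge1$ on $\{k+1\le q\le k+\frac32\}$. The two expressions in

$$V_{k+1}:=\begin{cases}V_k+\vartheta(v)\nabla v&\text{on }\{q<k+\frac32\},\\ \widetilde V+t\nabla q&\text{on }\{k+1<q<k+3\}\end{cases}$$

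therefore agree on the overlap. They define a solution on $\{q<k+3\}$ that equals $V_k$ on $\{q<k\}$. The sequence $(V_k)$ obtained in this way is eventually constant on each compact set, and its limit is a solution on $\Omega$. □

**Theorem 4.2** (Solvability of $(PC)$) *Let $W\in L^1_{\rm loc}(\Omega)$ be a closed skew field. The following statements are equivalent:*

(i) *$W$ is the curl of a monotone map on $\Omega$.*

(ii) *$W$ is controlled by a convex function on $\Omega$.*

(iii) *Every point of $\Omega$ lies in an open ball $U\subset\Omega$ with $E(W,U)<\infty$.*

*Proof* Monotone maps are locally bounded and convex functions are locally Lipschitz. So each of (i) and (ii) implies (iii), by Theorem 4.1.

Assume (iii), and let $U$ be an open convex set with compact closure in $\Omega$. Cover $U$ by finitely many balls $U_j$ of finite energy. Definition 4.2 gives

$$E(W,U)^2\le\sum_jE(W,U_j)^2<\infty.$$

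By Theorem 4.1, system (13) is solvable on $U$ both for $(W_1,W_2)=(W,0)$ and for $(W_1,W_2)=(0,W)$. By Lemma 4.1 both systems are solvable on $\Omega$. The first gives (i), by Lemma 2.1(ii). A solution of the second is the gradient of a control function, which gives (ii). □

## 5 Problems in the plane

For $n=2$ the estimates of Sect. 4 can be replaced by exact statements. Put $J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Then

$$\operatorname{Curl}T=\omega J,\qquad\text{where }\omega=\tfrac12(\partial_1T_2-\partial_2T_1).$$

For a symmetric matrix $S$ and a number $\varphi$ we have

$$\det(S+\varphi J)=\det S+\varphi^2. \tag{14}$$

The cofactor matrix is $\operatorname{cof}M=JMJ^\top$. This operation preserves determinants and accretivity, and $\operatorname{cof}M:N=\operatorname{cof}N:M$. The smooth divergence-free matrix fields on $\mathbb R^2$ are exactly the fields $\operatorname{cof}Dv$ with $v$ smooth.

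**Lemma 5.1** *Let $T$ be a bounded monotone map on $\Omega$, and let $C_T$ be the closed convex hull of its range.*

(i) *For every continuous $\phi\ge0$ on $\mathbb R^2$, we have $\int_\Omega\phi(T)\det T'\,dx\le\int_{C_T}\phi\,dp$.*

(ii) *If $\Omega=\mathbb R^2$, then $\langle T(r\theta),\theta\rangle\to\sigma_{C_T}(\theta)$ as $r\to\infty$, for every unit vector $\theta$.*

*Proof* (i) Let $U$ be open and convex with compact closure in $\Omega$. For small $\delta$ the map $x\mapsto T_\delta(x)+\delta x$ is injective on $U$, has positive Jacobian, and takes its values in $C_T+\delta U$. It converges almost everywhere to $T$, and its derivative converges almost everywhere to $T'$. Change variables, apply Fatou's lemma, and let $U$ increase to $\Omega$.

(ii) For each $y$ we have $\langle T(r\theta)-T(y),\theta-y/r\rangle\ge0$. Since $T$ is bounded, $\liminf_{r\to\infty}\langle T(r\theta),\theta\rangle\ge\langle T(y),\theta\rangle$. The bound $\langle T(r\theta),\theta\rangle\le\sigma_{C_T}(\theta)$ holds by definition. □

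**Proposition 5.1** (Determinant inequality for accretive fields) *For every convex body $C\subset\mathbb R^2$ and every $A\in\mathcal A(\mathbb R^2)$,*

$$2|C|^{1/2}\Big(\int\det A\,dx\Big)^{1/2}\le\int\sigma_C(-\operatorname{div}A)\,dx. \tag{15}$$

*Proof* Put $\lambda:=-\operatorname{div}A$. Since $\int\lambda\,dx=0$, translating $C$ does not affect (15). By approximation we may assume that $0\in\operatorname{int}C$ and that $\partial C$ is smooth with positive curvature.

We first make $A$ divergence-free by attaching a ray to each point. Define a positive semidefinite matrix measure $\Sigma$ by

$$\int Z:d\Sigma:=\int_{\mathbb R^2}\int_0^\infty\big\langle Z(x+t\lambda(x))\lambda(x),\lambda(x)\big\rangle\,dt\,dx .$$

Its trace gives mass at most $2r\int|\lambda|\,dx$ to each disc of radius $r$. For a smooth compactly supported map $V$,

$$\int DV:d\Sigma=-\int\langle V,\lambda\rangle\,dx=-\int DV:A\,dx .$$

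Thus $A+\Sigma$ is divergence-free, and $A_\delta+\Sigma_\delta=\operatorname{cof}Dv$ for a smooth monotone map $v$ on $\mathbb R^2$.

The map $v$ is bounded. Indeed, there is $k>0$ with $\int_{r\mathbb B}|Dv|\,dx\le kr$ for all $r\ge1$. Hence there are arbitrarily large circles $r\partial\mathbb B$ whose images have length at most $2k$. For each $x$ and $\xi$ the function $t\mapsto\langle v(x+t\xi),\xi\rangle$ is nondecreasing, so $v(r\mathbb B)$ lies in the convex hull of $v(r\partial\mathbb B)$. Therefore the range of $v$ has diameter at most $2k$.

By Lemma 5.1(i) and (14),

$$|C_v|\ge\int\det(A_\delta+\Sigma_\delta)\,dx\ge\int\det A_\delta\,dx. \tag{16}$$

Let $\zeta$ be a smooth convex nondecreasing function, constant near $0$, with $\zeta(t)=t$ for $t\ge1$. Then $g:=\zeta\circ\sigma_C$ is smooth and convex, $\nabla g$ takes its values in $C$, and $g=\sigma_C$ outside a compact set. Integrating along the rays, we obtain

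$$\begin{aligned}\int\operatorname{cof}Dv:D^2g\,dx&=\int\langle\nabla g_\delta,\lambda\rangle\,dx+\int D^2g_\delta:d\Sigma\\&=\int\lim_{t\to\infty}\big\langle\nabla g_\delta(x+t\lambda(x)),\lambda(x)\big\rangle\,dx\le\int\sigma_C(\lambda)\,dx .\end{aligned}\tag{17}$$

The integrand on the left is nonnegative.

Let $\varrho(\theta)$ be the radius of curvature of $\partial C$ at the point with outer normal $\theta$. For large $r$ we have $\operatorname{cof}D^2g(r\theta)=r^{-1}\varrho(\theta)\,\theta\otimes\theta$. As $\operatorname{cof}D^2g$ is divergence-free,

$$\int_{r\mathbb B}\operatorname{cof}Dv:D^2g\,dx=\int_{r\mathbb B}\operatorname{cof}D^2g:Dv\,dx=\int_{\partial\mathbb B}\langle v(r\theta),\theta\rangle\varrho(\theta)\,d\theta .$$

By Lemma 5.1(ii) this tends to $\int_{\partial\mathbb B}\sigma_{C_v}\varrho\,d\theta$, which is twice the mixed area of $C_v$ and $C$. By Minkowski's inequality [15], that limit is at least $2|C_v|^{1/2}|C|^{1/2}$. Combine this with (16) and (17), and let $\delta\to0$. □

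**Theorem 5.1** (Prescribed curl and Jacobian) *Let $\Omega\subset\mathbb R^2$ be open and convex, let $C\subset\mathbb R^2$ be a convex body, and let $\omega\in L^1_{\rm loc}(\Omega)$.*

(i) *There is a monotone map $T:\Omega\to C$ with $\operatorname{Curl}T=\omega J$ if and only if $\int_\Omega\omega^2\,dx\le|C|$.*

(ii) *Let $f\in L^1(\Omega)$ satisfy $\int_\Omega f\,dx=|C|$. There is a monotone map $T:\Omega\to C$ with*
$$\operatorname{Curl}T=\omega J\quad\text{and}\quad\det T'=f\ \text{ almost everywhere}$$
*if and only if $\omega^2\le f$ almost everywhere. Every such map carries $f\,dx$ to the Lebesgue measure on $C$.*

*Proof* If $T$ is monotone with curl $\omega J$, then $\det T'\ge\omega^2$ by (14). Together with Lemma 5.1(i), this proves necessity in both parts.

For sufficiency, suppose that $f\ge\omega^2$ and $\int f\,dx\le|C|$; in part (i) we take $f=\omega^2$. Put $\rho:=f-\omega^2$. Write $A\in\mathcal A(\Omega)$ as $S+\varphi J$ with $S$ symmetric. With $W=\omega J$, modify (3) to

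$$\widetilde L(T,A):=L(T,A)-2\int\sqrt{\rho\det S}\,dx .$$

This function is convex in $A$, because $\sqrt{\det S}$ is concave on positive semidefinite $2\times2$ matrices. By (14) and the Cauchy–Schwarz inequality,

$$W:A+2\sqrt{\rho\det S}=2\omega\varphi+2\sqrt{\rho\det S}\le2\sqrt{f\det A}.$$

The integral of the right-hand side is at most $2|C|^{1/2}(\int\det A\,dx)^{1/2}$. Proposition 5.1 therefore shows that $\max_T\widetilde L(T,A)\ge0$, the maximum being taken over $L^\infty(\Omega;C)$. By Lemma 2.2, a single $T$ satisfies $\widetilde L(T,A)\ge0$ for all $A$. As in Proposition 3.1, we may take $T$ to be a monotone map into $C$ with curl $\omega J$.

Now take $A=\chi P$, where $\chi\ge0$ is a test function and $P$ is a constant positive definite symmetric matrix with $\det P=1$. This gives $P:DT\ge2\sqrt\rho$ as measures, and hence $P:T'\ge2\sqrt\rho$ almost everywhere. Minimizing over a countable dense set of such $P$ yields $\det\operatorname{sym}T'\ge\rho$, that is, $\det T'\ge f$.

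If $\int f\,dx=|C|$, Lemma 5.1(i) forces $\det T'=f$ almost everywhere. For any map as in (ii), the same lemma shows that the image of $f\,dx$ is bounded above by the Lebesgue measure on $C$. The two measures have the same mass, so they are equal. □

*Remark 5.1* For $\omega=0$, part (ii) gives Brenier's map [5] from $f\,dx$ to $C$. Part (i), with $C$ a disc, shows that the planar equation $\partial_1T_2-\partial_2T_1=k$, $k\in L^2$, has a solution that is not only bounded, as in [4], but monotone. Its bound is $\|k\|_{L^2}/(2\sqrt\pi)$.

**Corollary 5.1** (Exact constants) *For $n=2$ and $W=\omega J$ with $\omega\in L^1_{\rm loc}(\Omega)$,*

$$m(W,\Omega)=c(W,\Omega)=E(W,\Omega)=\pi^{-1/2}\|\omega\|_{L^2(\Omega)} .$$

*Problem $(PC)$ is solvable if and only if $\omega\in L^2_{\rm loc}(\Omega)$.*

*Proof* The value of $E$ follows from Remark 4.1, on taking $h=\varepsilon|x|^2/2$ with $\varepsilon\to0$. The value of $m$ is Theorem 5.1(i) for discs.

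If an $R$-Lipschitz function $g$ controls $W$, then $\omega^2$ is bounded by the determinant of the pointwise Hessian of $g$. Hence $\int\omega^2\,dx\le\pi R^2$ by Lemma 5.1(i). Thus $c\ge E$, and the reverse inequality is in (9). The last assertion follows from Theorem 4.2. □

A maximal monotone operator $\mathcal T$ with domain $\mathbb R^2$ is *acyclic* [2, 3] if, in every decomposition $\mathcal T=\partial g+\mathcal S$ with $g$ convex and $\mathcal S$ monotone, the function $g$ is affine.

**Corollary 5.2** (Acyclic operators with prescribed curl) *Let $0\ne\omega\in L^2(\mathbb R^2)$, and let $C$ be any convex body of area $\int\omega^2\,dx$. There is an acyclic maximal monotone operator with domain $\mathbb R^2$, values in $C$ and curl $\omega J$.*

*Proof* Take $T$ from Theorem 5.1(i), and let $\mathcal T$ be its maximal monotone extension. The set $\mathcal T(x)$ is the convex hull of the cluster values of $T$ at $x$, so it lies in $C$.

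Suppose that $\mathcal T=\partial g+\mathcal S$. Then $T=T_1+T_2$, where $T_1$ is a selection of $\partial g$ and $T_2$ is a selection of $\mathcal S$. We have

$$g(x)-g(0)\le\langle T_1(x),x\rangle\le\langle T(x)-T_2(0),x\rangle.$$

So $g$ grows at most linearly and is therefore Lipschitz. Thus $T_1$ and $T_2$ are bounded, and Lemma 5.1(ii) gives $C_{T_1}+C_{T_2}=C_T\subset C$.

Since $\operatorname{Curl}T_2=\omega J$, Lemma 5.1(i) and (14) give $|C_{T_2}|\ge|C|>0$. Adding a nondegenerate segment to a convex body increases its area. Hence $C_{T_1}$ is a point, and $g$ is affine. □

The explicit example of Borwein and Wiersma [3] corresponds to the case where $C$ is the unit disc and $\omega$ is its characteristic function.

## 6 Equilibrium problems

We now apply these results to the question raised in Sect. 1, first for nonsmooth operators and then for smooth ones.

### 6.1 Nonsmooth operators

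Call $F\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ *monotone up to a cost* if there is $\Psi\in W^{1,1}_{\rm loc}(\Omega)$ such that $F+\nabla\Psi$ agrees almost everywhere with a monotone map. When $F$ is locally bounded, such a $\Psi$ is locally Lipschitz.

**Theorem 6.1** (Monotonicity up to a cost) *An operator $F\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ is monotone up to a cost if and only if $\operatorname{Curl}F$ belongs to $L^2_{\rm loc}(\Omega)$ and is controlled by a convex function. Moreover:*

(i) *For $n=2$, the condition $\operatorname{Curl}F\in L^2_{\rm loc}(\Omega)$ alone is necessary and sufficient.*

(ii) *For every $n$, the condition $\operatorname{Curl}F\in L^\infty_{\rm loc}(\Omega)$ is sufficient.*

(iii) *If $F$ is monotone up to a cost on some ball around each point of $\Omega$, then it is so on $\Omega$.*

(iv) *If $F$ is locally bounded and monotone up to a cost, then so is $\phi F$ for every locally Lipschitz function $\phi:\Omega\to\mathbb R$.*

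*Proof* By the Poincaré lemma, $F$ is monotone up to a cost exactly when $(PC)$ is solvable for $W=\operatorname{Curl}F$. The equivalence and (iii) therefore follow from Theorems 4.1 and 4.2, and (i) follows from Corollary 5.1.

By (iii), it suffices to prove (ii) and (iv) on balls with compact closure in $\Omega$. A bounded skew field is controlled by $k|x|^2$ for large $k$, which gives (ii). For (iv), we have

$$\operatorname{Curl}(\phi F)=\phi\operatorname{Curl}F+\operatorname{skew}(F\otimes\nabla\phi).$$

If $g$ controls $\operatorname{Curl}F$, then $\|\phi\|_\infty\,g+k|x|^2$ controls this field on the ball for large $k$. □

For $n\ge3$, no finite exponent can replace $\infty$ in (ii).

*Example 6.1* Let $n\ge3$. Choose $\zeta\in C_c^\infty((1,2))$ with $\zeta(3/2)=1$, and put

$$F(x):=\sum_{k\ge1}k\,2^{-k}\sin(2^kx_1)\,\zeta(2^kx_3)\,e_2 .$$

The terms are supported in disjoint slabs of widths $2^{-k}$, and $|DF|=O(k)$ on the $k$-th slab. So $F\in W^{1,p}_{\rm loc}(\mathbb R^n)$ for all $p<\infty$.

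Suppose that a monotone map $T$, with $|T|\le R$, has the same curl as $F$ on a cube $(-2r,2r)^n$. For large $k$, restrict the first two components of $T_\delta$ to the square

$$\{(x_1,x_2,3\cdot2^{-k-1},0,\dots,0)\mid|x_1|<r,\ |x_2|<r\}.$$

This is a planar monotone map bounded by $R$. As $\delta\to0$, its curl converges uniformly to $\frac k2\cos(2^kx_1)J$. Theorem 5.1(i) gives

$$\frac{k^2}4\cdot2r\int_{-r}^r\cos^2(2^kx_1)\,dx_1\le\pi R^2,$$

which is false for large $k$. Hence no cost makes $F$ monotone near the origin.

*Remark 6.1* The cost in Theorem 6.1 cannot always be chosen DC. Let $F=-\nabla\psi$, where $\psi$ is Lipschitz and not DC. Then $F+\nabla\Psi$ is monotone only if $\Psi-\psi$ is convex, and no such $\Psi$ is DC.

### 6.2 Smooth operators and DC costs

Let $K$ be a convex body with interior $\Omega$, and let $F$ be of class $C^1$ near $K$. A large quadratic cost makes $F+\nabla\Psi$ strongly monotone on $K$, so the question is now how small this operator can be. Put

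$$\tau(F,K):=\inf\big\{\max\nolimits_K|F+\nabla\Psi|\ \big|\ \Psi\in C_c^\infty(\mathbb R^n),\ F+\nabla\Psi\text{ is strongly monotone on }K\big\}.$$

Every cost admitted here is DC, and for such a cost $(GEP)$ has at most one local solution.

The number $\tau(F,K)$ has a second interpretation. The variational inequality for $F$ on $K$ is the first-order condition of the problem $(GEP)$ with the strongly monotone operator $F+\nabla\Psi$ and the DC cost $-\Psi$. So $\tau(F,K)$ is the infimum of the sizes of the monotone part in such reformulations.

**Theorem 6.2** (Size of the monotone part) *Under these assumptions, $\tau(F,K)=m(\operatorname{Curl}F,\Omega)$. Consequently,*

$$\frac{E(\operatorname{Curl}F,\Omega)}{\sqrt2\,n}\le\tau(F,K)\le4E(\operatorname{Curl}F,\Omega),$$

*and for $n=2$,*

$$\tau(F,K)=\frac1{2\sqrt\pi}\,\|\partial_1F_2-\partial_2F_1\|_{L^2(K)} .$$

*Proof* The inequality $\tau(F,K)\ge m(\operatorname{Curl}F,\Omega)$ follows from the definitions.

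Conversely, let $T$ be monotone on $\Omega$ with $|T|\le R$ and $\operatorname{Curl}T=\operatorname{Curl}F$. Write $T=F+\nabla\psi$ almost everywhere, and assume without loss of generality that $0\in\Omega$. For $t\in(0,1)$ choose $0<\delta\le1-t$ with $tK\subset\Omega_\delta$. For $\varepsilon>0$ the function

$$\Psi(x):=t^{-1}\psi_\delta(tx)+\frac\varepsilon2|x|^2$$

is smooth near $K$. After multiplication by a cutoff equal to $1$ near $K$, it belongs to $C_c^\infty(\mathbb R^n)$. On $K$,

$$F(x)+\nabla\Psi(x)=T_\delta(tx)+\varepsilon x+\big[F(x)-F_\delta(tx)\big].$$

The first term is monotone and bounded by $R$. The bracket tends to $0$ in $C^1(K)$ as $t\to1$. So $F+\nabla\Psi$ is strongly monotone on $K$ for $t$ close to $1$, and

$$\tau(F,K)\le R+\varepsilon\max_K|x|.$$

Letting $\varepsilon\to0$ and taking the infimum over $T$ proves the equality. The remaining assertions follow from Theorem 4.1 and Corollary 5.1. □

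## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Asplund, E.: A monotone convergence theorem for sequences of nonlinear mappings. In: Nonlinear Functional Analysis, Proc. Sympos. Pure Math. **18**, Part 1, pp. 1–9. American Mathematical Society, Providence (1970)
3. Borwein, J.M., Wiersma, H.: Asplund decomposition of monotone operators. SIAM J. Optim. **18**, 946–960 (2007)
4. Bourgain, J., Brezis, H.: On the equation $\operatorname{div}Y=f$ and application to control of phases. J. Am. Math. Soc. **16**, 393–426 (2003)
5. Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. Commun. Pure Appl. Math. **44**, 375–417 (1991)
6. Combettes, P.L.: Monotone operator theory in convex optimization. Math. Program. **170**, 177–206 (2018)
7. Dinh, N., Strodiot, J.J., Nguyen, V.H.: Duality and optimality conditions for generalized equilibrium problems involving DC functions. J. Glob. Optim. **48**, 183–208 (2010)
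8. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
9. Hartman, P.: On functions representable as a difference of convex functions. Pac. J. Math. **9**, 707–713 (1959)
10. Kolesnikov, A.V., Milman, E.: Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. J. Geom. Anal. **27**, 1680–1702 (2017)
11. McCann, R.J.: A convexity principle for interacting gases. Adv. Math. **128**, 153–179 (1997)
12. McMullen, C.T.: Lipschitz maps and nets in Euclidean space. Geom. Funct. Anal. **8**, 304–314 (1998)
13. Muu, L.D., Nguyen, V.H., Quy, N.V.: On Nash–Cournot oligopolistic market equilibrium models with concave cost functions. J. Glob. Optim. **41**, 351–364 (2008)
14. Popovici, D.: Sufficient bigness criterion for differences of two nef classes. Math. Ann. **364**, 649–655 (2016)
15. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
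16. Serre, D.: Divergence-free positive symmetric tensors and fluid dynamics. Ann. Inst. H. Poincaré Anal. Non Linéaire **35**, 1209–1234 (2018)
17. Shugart, H.: Acyclic monotone operators are not closed under addition. arXiv:2604.22570 (2026)
18. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Dissertationes Math. **289** (1989)
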